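# Convergence of Networks of Bistable Systems with Non-Isolated Equilibria, Discontinuous Regulation and Directed Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Villani and Scardovi studied networks of identical two-species bistable systems with monotone Lipschitz regulation and symmetric diffusion of one species. They proved that every solution approaches the set of equilibria, and converges if the equilibria are isolated. We prove the same for non-identical compartments with arbitrary monotone regulatory functions, one of them bounded in each compartment, whenever the coupling satisfies detailed balance. Jumps are allowed under a non-resonance condition that cannot be dropped. For tame regulatory functions, which include Hill, piecewise affine and step functions, the diffusing species converges even when the equilibria are not isolated. The whole state converges if these functions are also continuous. Finally, a weighted directed graph guarantees convergence for all continuous piecewise affine compartments of this class if and only if it satisfies Kolmogorov's cycle condition.

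## I. Introduction

A cell that stores a decision needs more than one stable steady state. The simplest circuits that provide two are positive feedback loops between two species, such as mutual activation or the mutual repression of the toggle switch [2]. When many such cells exchange one of the species, the population acquires further steady states, in which the cells form clusters. These states describe the long-term behavior only if the coupling cannot sustain motion.

Monotone systems theory gives convergence from almost all initial conditions in related models [3]. As reported in [1], convergence to equilibria was conjectured in [4], [5], which study diffusively coupled piecewise affine switches. The closest result to ours is Theorem III.1 of Villani and Scardovi [1], which builds on Angeli's counterclockwise input-output dynamics [6], [7]. It assumes identical compartments, monotone Lipschitz regulatory functions and symmetric weights. It concludes that all limit points are equilibria, and that solutions converge if the equilibria are isolated. It therefore excludes step functions and directed graphs. The isolation hypothesis also fails, at a critical coupling gain, in the main numerical example of [1] (see Section V).

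Isolation has been removed for symmetric neural networks by Forti, Tesi, Nistri and Quincampoix, using Łojasiewicz inequalities [8]–[10]. Recent work on threshold networks allows directed coupling and proves global convergence in a contractive regime, where the equilibrium is unique [11].

This paper strengthens the theorem of [1] in three ways.

The first result removes all regularity assumptions on the regulatory functions, apart from a non-resonance condition at jumps. It also allows different compartments and replaces symmetry by detailed balance. In particular, it covers all Filippov solutions of symmetrically coupled step-function switches whose thresholds lie strictly inside the range of the concentrations.

The second result removes the isolation hypothesis for tame regulatory functions, again under detailed balance. The diffusing species has finite total variation and converges at least at a polynomial rate. The other species converges too, except in one explicit situation that requires a discontinuity. The usual Łojasiewicz argument needs the dissipation to control the gradient of the energy at each instant. Our energy can be discontinuous, and the dissipation inequality controls the velocity of only one species. We work instead on time windows of logarithmic length.

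The last result determines which directed graphs are admissible. Under Kolmogorov's cycle condition, the convergence statements persist if the equilibria are isolated or the regulatory functions are piecewise affine. On every other weighted graph, some network of identical continuous piecewise affine compartments has a periodic orbit.

Section II defines the model. Section III treats detailed balance and Section IV general directed graphs. Section V gives examples and Section VI lists what remains open. The published results that we use are stated in the Appendix.

## II. A Class of Networks of Bistable Systems

### A. Compartments and solutions

We consider $N$ compartments governed by

$$
\begin{aligned}
\dot x_i&=-\alpha_i x_i+h_i(y_i)+\sum_{j}a_{ij}(x_j-x_i),\\
\dot y_i&=\beta_i\big(f_i(x_i)-y_i\big),
\end{aligned}\tag{1}
$$

where $\alpha_i,\beta_i>0$, $a_{ij}\ge0$, $a_{ii}=0$ and $f_i,h_i:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. The model of [1] is the case $a_{ij}=a_{ji}$, $\alpha_i=\gamma_1$, $\beta_i=\gamma_2$, $f_i=(V_2/\gamma_2)g_1$ and $h_i=V_1g_2$, with $g_1,g_2$ Lipschitz.

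**Assumption 1.** For each $i$:

1. $f_i$ and $h_i$ are both nondecreasing or both nonincreasing, and at least one of them is bounded.
2. (Non-resonance.) If $h_i$ is discontinuous at $\theta$, then $f_i$ is not identically equal to $\theta$ on any nondegenerate interval.

The second condition is void if $h_i$ is continuous. For two step functions, it says that the threshold of $h_i$ differs from the two levels of $f_i$.

Let $F_i(x)$ be the smallest closed interval containing $f_i(x)$ and the one-sided limits of $f_i$ at $x$. Define $H_i$ from $h_i$ in the same way. These set-valued maps are monotone, have closed graphs, and send compact intervals onto compact intervals.

Let $L$ be the Laplacian, $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$, and put $A=\operatorname{diag}(\alpha_i)+L$. A *solution* of (1) is a locally absolutely continuous curve $(x,y):[0,\infty)\to\mathbb R^{2N}_{\ge0}$ such that, almost everywhere,

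$$
\dot x=-Ax+w,\qquad \dot y_i=\beta_i(v_i-y_i),\qquad w_i\in H_i(y_i),\quad v_i\in F_i(x_i).\tag{2}
$$

This includes all Carathéodory and Filippov solutions [12], and is the classical notion when the functions are continuous. An *equilibrium* is a point with $y_i\in F_i(x_i)$ and $(Ax)_i\in H_i(y_i)$ for all $i$.

**Proposition II.1.** Under Assumption 1, a solution starts at every point of $\mathbb R^{2N}_{\ge0}$, every solution is bounded, and the set of equilibria is compact.

*Proof.* Extend $f_i$ and $h_i$ to negative arguments by their values at $0$. Local solutions of (2) exist by [12, §7]. They stay nonnegative because $v,w\ge0$ and $e^{-At}\ge0$ entrywise.

If $h_i$ is bounded, so is $w_i$. If $f_i$ is bounded, then $y_i$ is bounded, and so is $w_i$, since $h_i$ is locally bounded. The matrix $-A$ is Hurwitz by diagonal dominance. Hence $x$ is bounded, and then so are $v$ and $y$. In particular, solutions are global. The same reasoning bounds the set of equilibria, which is closed. ∎

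**Definition II.1.** A function $g:\mathbb R_{\ge0}\to\mathbb R$ is *tame* if, for each $a\ge0$ and each side of $a$ in the domain, there is $\varepsilon>0$ such that

$$
g(a\pm s)=\sum_r c_rs^r\quad(0<s<\varepsilon),\qquad \sum_r|c_r|\varepsilon^r<\infty,
$$

where $r$ runs over a well-ordered subset of $[0,\infty)$. It is *piecewise affine* if every compact interval is a finite union of points and intervals on which $g$ is affine.

Neither notion requires continuity. Analytic functions and piecewise affine functions are tame. So are activating and repressing Hill functions with any real exponent $n>0$, since they are geometric series in $x^n$ near the origin.

### B. Interconnections

The weights satisfy *detailed balance* if there are $\pi_i>0$ with $\pi_ia_{ij}=\pi_ja_{ji}$ for all $i,j$. Symmetric weights have this property. So does any tree with positive weights in both directions, for example a population of cells that exchange a molecule with a common medium.

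The weights satisfy *Kolmogorov's condition* if

$$
a_{i_1i_2}a_{i_2i_3}\cdots a_{i_ki_1}=a_{i_2i_1}a_{i_3i_2}\cdots a_{i_1i_k}\tag{3}
$$

for every finite sequence of nodes. If either side is positive, the sequence lies in one strongly connected component. By Kolmogorov's criterion [13, §1.5], condition (3) therefore holds if and only if the weights within each strongly connected component satisfy detailed balance. Edges between components are unrestricted.

## III. Convergence Analysis

The main result is the following. Part (a) contains Theorem III.1 of [1].

**Theorem III.1.** Let Assumption 1 hold, let the weights satisfy detailed balance, and let $(x,y)$ be any solution of (1).

**(a)** Its $\omega$-limit set consists of equilibria. If the equilibria are isolated, the solution converges.

**(b)** If all $f_i,h_i$ are tame, then $x(t)$ has a limit $\bar x$, and for some $\varepsilon>0$

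$$
\int_t^\infty|\dot x(s)|\,ds=O(t^{-\varepsilon})\qquad(t\to\infty).\tag{4}
$$

If all $f_i,h_i$ are piecewise affine, (4) holds for every $\varepsilon>0$.

**(c)** In case (b), $y_i(t)$ converges unless $f_i$ is discontinuous at $\bar x_i$ and $h_i\equiv(A\bar x)_i$ on a nondegenerate subinterval of $F_i(\bar x_i)$. In particular, if the functions are tame and all $f_i$ are continuous, the solution converges to a single equilibrium.

**Remark.** The exception in (c) is unavoidable. When it occurs, fix all other coordinates at an equilibrium with $x=\bar x$, and let $y_i$ oscillate with small amplitude inside that subinterval. This is a solution of (2).

### A. Proof of Theorem III.1

With Section IV in mind, we add an input to the first equation of (2):

$$
\dot x=-Ax+w+u(t),\qquad u\text{ continuous},\quad u(t)\to0.\tag{5}
$$

Fix a bounded nonnegative solution of this forced system. Constants $C$ may depend on it. Lemma III.1 gives a dissipation inequality for one compartment. Lemmas III.2 and III.3 compare the resulting energy with a function of $x$ alone, and Lemma III.4 is a Łojasiewicz inequality for that function. Proposition III.1 combines these facts.

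We begin with one compartment and drop the index $i$. If $f$ and $h$ are nonincreasing, replace $y$, $f$, $h$ by $-y$, $-f$, $h(-\,\cdot)$. Both functions are then nondecreasing, and non-resonance is preserved.

Choose compact intervals $X=[0,R]$ and $Y$, with $Y$ in the domain of $h$, such that $x(t)\in X$ and $y(t)\in Y$ for all $t$, and $F(X)\subset Y$. Let $K=H(Y)$ and $w_0=\min K$. For $\theta\in Y$ and $\lambda\in K$, define

$$
\xi(\theta)=\sup\big(\{0\}\cup\{x\in X:f(x)\le\theta\}\big),\qquad
\vartheta(\lambda)=\min\{y\in Y:\lambda\in H(y)\}.
$$

Both functions are nondecreasing. For $x\in X$, monotonicity gives

$$
x<\xi(\theta)\ \Rightarrow\ \max F(x)\le\theta,\qquad x>\xi(\theta)\ \Rightarrow\ \min F(x)\ge\theta.\tag{6}
$$

If $\theta\in F(x)$, then $f\equiv\theta$ strictly between $x$ and $\xi(\theta)$. Non-resonance therefore yields

$$
h\text{ discontinuous at }\theta,\quad\theta\in F(x)\quad\Rightarrow\quad x=\xi(\theta).\tag{7}
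$$

Put $\zeta=\xi\circ\vartheta$ and $\underline h(y)=\min H(y)$, and set

$$
\Phi(w)=\int_{w_0}^w\zeta(\lambda)\,d\lambda,\qquad
\Theta(x)=\max_{w\in K}\big(xw-\Phi(w)\big),\qquad
S(x,y)=x\,\underline h(y)-\Phi(\underline h(y)).
$$

The function $\Phi$ is Lipschitz on $K$, and $\Theta$ is convex and Lipschitz on $\mathbb R$.

We call $(x',y',w')$ a *resting triple* if $x'\in X$, $y'\in F(x')$ and $w'\in H(y')$. In that case $(x',w')$ is a *resting pair*. The resting triples form a nonempty compact set.

The next lemma extends the counterclockwise inequality of [7] and [1, Lemma III.1], for the constant density, to discontinuous functions. Its proof splits $h$ into relays, as is done for Preisach operators in hysteresis theory [14].

**Lemma III.1.**

1. For all $s<t$, $\displaystyle\int_s^tw\dot x\le S(x(t),y(t))-S(x(s),y(s))$.
2. For almost every $t$, $S(x(t),y(t))=x(t)w(t)-\Phi(w(t))$.
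3. Every resting pair satisfies $\Theta(x')=x'w'-\Phi(w')$ and $w'\in\partial\Theta(x')$.

*Proof.* We have $w(t)=\underline h(y(t))$ unless $y(t)$ is one of the countably many discontinuities of $h$. Let $\theta$ be such a point. An absolutely continuous function has zero derivative almost everywhere on a level set. So, almost everywhere on $\{t:y(t)=\theta\}$, we have $\dot y=0$, hence $\theta\in F(x)$, and hence $x=\xi(\theta)$ by (7). For the same reason, $\dot x=0$ almost everywhere on this set. Consequently

$$
w\dot x=\underline h(y)\,\dot x\quad\text{almost everywhere.}\tag{8}
$$

Moreover, $\zeta=\xi(\theta)$ on the interior of $H(\theta)$, so $\xi(\theta)\lambda-\Phi(\lambda)$ is constant for $\lambda\in H(\theta)$. This proves 2.

To prove 1, fix any $\theta\in Y$. Consider a component of $\{r\in[s,t]:y(r)>\theta\}$, with endpoints $a<b$.

- If $y(a)=\theta$, then $x(a)\ge\xi(\theta)$. Otherwise (6) would give $v\le\theta<y$, and so $\dot y<0$, just after $a$.
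- If $y(b)=\theta$, then $x(b)\le\xi(\theta)$. Otherwise (6) would give $v\ge\theta$ just before $b$. The positive function $e^{\beta r}(y(r)-\theta)$ would be nondecreasing there and could not vanish at $b$.

An endpoint at which $y>\theta$ must be $s$ or $t$. Summing $x(b)-x(a)$ over the components gives

$$
\int_s^t\dot x\,\mathbf 1_{\{y>\theta\}}\le\Big[(x-\xi(\theta))\,\mathbf 1_{\{y>\theta\}}\Big]_s^t.\tag{9}
$$

For $\lambda\in K$ with $\lambda\ne\underline h(y)$, the inequalities $y>\vartheta(\lambda)$ and $\lambda<\underline h(y)$ are equivalent. Hence

$$
\underline h(y)=w_0+\int_K\mathbf 1_{\{y>\vartheta(\lambda)\}}\,d\lambda,\qquad
S(x,y)=w_0x+\int_K(x-\zeta(\lambda))\,\mathbf 1_{\{y>\vartheta(\lambda)\}}\,d\lambda .
$$

Put $\theta=\vartheta(\lambda)$ in (9), integrate over $K$, and use Fubini's theorem and (8). This proves 1.

For 3, let $(x',y',w')$ be a resting triple and let $\lambda\in K$ with $\lambda>w'$. Then $\vartheta(\lambda)\ge y'$. If $\vartheta(\lambda)>y'$, the second implication in (6) gives $\zeta(\lambda)\ge x'$. If $\vartheta(\lambda)=y'$, then $h$ is discontinuous at $y'$, and (7) gives $\zeta(\lambda)=x'$. In the same way, $\zeta(\lambda)\le x'$ for $\lambda<w'$. Thus $w'$ maximizes $x'w-\Phi(w)$ on $K$, which gives both assertions. ∎

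The second lemma says that a compartment is nearly at rest if $x$ has moved little in the recent past.

**Lemma III.2.** There is a bounded function $\rho\ge0$, with $\rho(\tau)\to0$ as $\tau\to\infty$, that has the following property. For $t\ge\tau>0$ and $w\in H(y(t))$, some resting triple satisfies

$$
|x'-x(t)|\le\int_{t-\tau}^t|\dot x|+\rho(\tau),\qquad|y'-y(t)|\le\rho(\tau),\qquad|w'-w|\le\rho(\tau).
$$

If $f$ and $h$ are tame, $\rho$ decays exponentially.

*Proof.* By variation of constants,

$$
y(t)=e^{-\beta\tau}y(t-\tau)+(1-e^{-\beta\tau})\bar v,
$$

where $\bar v$ is a weighted mean of $v$ over $[t-\tau,t]$. The set $F(x([t-\tau,t]))$ is a compact interval, so $\bar v\in F(x(s))$ for some $s\in[t-\tau,t]$. Also $|y(t)-\bar v|\le|Y|e^{-\beta\tau}$, where $|Y|$ is the length of $Y$.

Consider all quadruples $(x,v,y,w)$ with

$$
x\in X,\quad v\in F(x),\quad y\in Y,\quad w\in H(y),\quad|v-y|\le\varepsilon .
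$$

Let $\mu(\varepsilon)$ be the largest distance from such a point $(x,y,w)$ to the set of resting triples. The quadruples form a compact set, and those with $v=y$ give resting triples. Hence $\mu(\varepsilon)\to0$ as $\varepsilon\to0$.

Take $\rho(\tau)=\mu(|Y|e^{-\beta\tau})$ and apply the definition of $\mu$ to $(x(s),\bar v,y(t),w)$. In the tame case $\mu$ is definable, so $\mu(\varepsilon)=O(\varepsilon^r)$ for some $r>0$ by Appendix A. ∎

We return to the network. Resting pairs are now understood componentwise, and $\rho$ is the maximum over the compartments. Let $\langle x,z\rangle=\sum_i\pi_ix_iz_i$, with norm $\|\cdot\|$. By detailed balance, $A$ is self-adjoint for this inner product. Define

$$
\mathcal V(x,w)=\tfrac12\langle x,Ax\rangle-\langle x,w\rangle+\sum_i\pi_i\Phi_i(w_i),\qquad
W(x)=\tfrac12\langle x,Ax\rangle-\sum_i\pi_i\Theta_i(x_i).
$$

These two functions are related as in Toland's duality [15]. Along the solution, put

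$$
E(t)=\tfrac12\langle x(t),Ax(t)\rangle-\sum_i\pi_iS_i(x_i(t),y_i(t)).
$$

The function $E$ is bounded. By Lemma III.1, $E(t)=\mathcal V(x(t),w(t))$ almost everywhere, and $W(x')=\mathcal V(x',w')$ for every resting pair. The same lemma gives

$$
E(t)-E(s)\le\int_s^t\langle Ax-w,\dot x\rangle=\int_s^t\langle u-\dot x,\dot x\rangle .
$$

Therefore

$$
E(t)+\tfrac12\int_s^t\|\dot x\|^2\le E(s)+\tfrac12\int_s^t\|u\|^2\qquad\text{for all }s<t.\tag{10}
$$

**Lemma III.3.** Let $s\ge0$ and $1\le\tau\le T/2$, and put $m=\frac1T\int_s^{s+T}\|\dot x\|^2$. There are a time $t\in(s,s+T)$ and a resting pair $(x',w')$ such that

$$
\|Ax'-w'\|^2+|E(t)-W(x')|\le C\Big(\tau^2m+\sup_{r\ge s}\|u(r)\|^2+\rho(\tau)\Big),
$$

with $C$ independent of $s$, $T$ and $\tau$.

*Proof.* The interval $[s,s+T]$ contains at least $T/(4\tau)$ non-overlapping subintervals of length $2\tau$. On one of them, $\int\|\dot x\|^2\le4\tau m$. In the interior of its second half, choose $t$ at which the equations hold, $E(t)=\mathcal V(x(t),w(t))$, and $\|\dot x(t)\|^2\le4m$. By the Cauchy–Schwarz inequality, $\int_{t-\tau}^t\|\dot x\|\le2\tau\sqrt m$.

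Write $x=x(t)$ and $w=w(t)$. Lemma III.2 gives a resting pair with

$$
\|x'-x\|\le C\big(\tau\sqrt m+\rho(\tau)\big),\qquad\|w'-w\|\le C\rho(\tau).
$$

By (5), $\|Ax-w\|\le2\sqrt m+\|u(t)\|$. These three estimates bound $\|Ax'-w'\|^2$ as claimed, because $\rho^2\le C\rho$. Next,

$$
\mathcal V(x',w)-\mathcal V(x,w)=\langle Ax-w,x'-x\rangle+\tfrac12\langle x'-x,A(x'-x)\rangle,
$$

which obeys the same bound. Finally, $|\mathcal V(x',w')-\mathcal V(x',w)|\le C\rho(\tau)$, since $\mathcal V$ is Lipschitz in $w$. ∎

**Lemma III.4.** Let all $f_i,h_i$ be tame and let $c\in\mathbb R$. There are $\delta,C>0$ and $\kappa\in(\frac12,1]$ such that every resting pair $(x,w)$ with $|W(x)-c|\le\delta$ satisfies

$$
|W(x)-c|\le C\|Ax-w\|^{2\kappa}.\tag{11}
$$

If all $f_i,h_i$ are piecewise affine, one can take $\kappa=1$.

*Proof.* By Appendix A, the functions $\zeta_i$, their primitives $\Phi_i$, and hence $\Theta_i$ and $W$ are definable. The function $W$ is the difference of a quadratic form and a convex function. By Lemma III.1(3), its Clarke subdifferential at $x$ contains $\operatorname{diag}(\pi_i)(Ax-w)$. Apply inequality (15) of the Appendix to $W-c$. This gives (11) with $\kappa=1/(2\sigma)$.

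In the piecewise affine case, the resting pairs form a finite union of compact convex polytopes. It suffices to prove (11) on one such polytope $P$. Let $P_0=P\cap\{Ax=w\}$. For $(x,w)\in P$ and $(x^*,w^*)\in P_0$,

$$
W(x)-W(x^*)=\tfrac12\langle x-x^*,A(x-x^*)\rangle-\sum_i\pi_i\big[\Theta_i(x_i)-\Theta_i(x_i^*)-w_i^*(x_i-x_i^*)\big].
$$

By convexity, each bracket lies between $0$ and $(w_i-w_i^*)(x_i-x_i^*)$. Hence

$$
|W(x)-W(x^*)|\le C\big(\|x-x^*\|^2+\|w-w^*\|^2\big).
$$

In particular, $W$ is constant on the convex set $P_0$.

If $P_0$ is nonempty and this constant is $c$, Hoffman's bound (Appendix B) gives (11) with $\kappa=1$. Otherwise, for small $\delta$, the function $\|Ax-w\|$ has no zero on the compact set $P\cap\{|W-c|\le\delta\}$. Then (11) holds there with $\kappa=1$ and a large $C$. ∎

**Proposition III.1.** Let Assumption 1 and detailed balance hold, and consider a bounded nonnegative solution of the forced system (5).

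1. If $u\in L^2$, or if the unforced network has finitely many equilibria, then the $\omega$-limit set consists of equilibria of the unforced network.
2. If all $f_i,h_i$ are tame and $u(t)=O(t^{-q})$ for every $q$, then (4) holds for some $\varepsilon>0$. It holds for every $\varepsilon>0$ if, in addition, all $f_i,h_i$ are piecewise affine.

*Proof of 1.* We first show that $E(t)$ converges. If $u\in L^2$, this follows from (10), because $E(t)+\frac12\int_t^\infty\|u\|^2$ is bounded and nonincreasing.

Suppose instead that there are finitely many equilibria and that $\liminf E<\limsup E$. Choose $\ell<\ell'$ strictly between these numbers, so that no equilibrium $(\bar x,\bar y)$ has $W(\bar x)\in[\ell,\ell']$.

By (10), $E$ is the sum of a continuous function and a nonincreasing one, so it has no upward jumps. Hence there are times $s_n<t_n$, with $s_n\to\infty$, such that

$$
E(s_n)\le\ell,\qquad E(t_n)\ge\ell',\qquad E(t)\in[\ell,\ell']\ \text{ for } s_n<t<t_n.
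$$

Inequality (10) gives

$$
2(\ell'-\ell)+\int_{s_n}^{t_n}\|\dot x\|^2\le(t_n-s_n)\sup_{r\ge s_n}\|u(r)\|^2 .
$$

So $t_n-s_n\to\infty$, and the mean $m_n$ of $\|\dot x\|^2$ over $[s_n,t_n]$ tends to zero. Apply Lemma III.3 on these intervals, with $\tau_n\to\infty$ so slowly that $\tau_n\le(t_n-s_n)/2$ and $\tau_n^2m_n\to0$. A limit point of the resulting resting pairs satisfies $Ax'=w'$ and $W(x')\in[\ell,\ell']$. It comes from an equilibrium, which is a contradiction.

Thus $E$ converges in both cases, and (10) gives $\int_t^{t+1}\|\dot x\|^2\to0$. Let $(x(t_n),y(t_n))\to(\bar x,\bar y)$ along some sequence $t_n\to\infty$. Apply Lemma III.2 at $t_n$, let $n\to\infty$, and then let $\tau\to\infty$. This shows that $\bar y_i\in F_i(\bar x_i)$.

Now fix $\varepsilon>0$. The mean of $w=Ax+\dot x-u$ over $[t_n,t_n+\varepsilon]$ tends to $A\bar x$. Since $\dot y$ is bounded, for large $n$ the $i$th component of this mean lies in the compact interval

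$$
H_i\big(Y_i\cap[\bar y_i-C\varepsilon,\bar y_i+C\varepsilon]\big).
$$

Letting $n\to\infty$ and then $\varepsilon\to0$ gives $(A\bar x)_i\in H_i(\bar y_i)$. So $(\bar x,\bar y)$ is an equilibrium.

*Proof of 2.* Let $c=\lim E(t)$ and

$$
e(t)=E(t)-c+\tfrac12\int_t^\infty\|u\|^2 .
$$

By (10), $e$ decreases to zero and $\int_t^\infty\|\dot x\|^2\le2e(t)$.

Fix $q>0$. Since $\rho$ decays exponentially, there is $\Lambda>0$ with $\rho(\Lambda\log T)=O(T^{-q})$. For large $T$, apply Lemma III.3 on $[T,2T]$ with $\tau=\Lambda\log T$. We obtain $t\in(T,2T)$ and a resting pair with

$$
\|Ax'-w'\|^2+|E(t)-W(x')|\le Cr_T,\qquad r_T=\frac{e(T)\log^2T}{T}+T^{-q}.
$$

As $T\to\infty$, we have $r_T\to0$ and $W(x')\to c$. So Lemma III.4 applies for large $T$, and

$$
e(2T)\le e(t)\le|W(x')-c|+Cr_T\le Cr_T^{\kappa}.\tag{12}
$$

Here $\kappa$ does not depend on $q$.

Let $p^*$ be the supremum of all $p\ge0$ for which $e(t)=O(t^{-p})$. For any such $p$, inequality (12) with $q=p+1$ gives $p^*\ge\kappa(p+1)$. Therefore either $p^*=\infty$, or $\kappa<1$ and $p^*\ge\kappa/(1-\kappa)>1$. In the piecewise affine case $\kappa=1$, so $p^*=\infty$.

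For $1<p<p^*$, the Cauchy–Schwarz inequality gives

$$
\int_T^{2T}\|\dot x\|\le\sqrt{2Te(T)}=O\big(T^{-(p-1)/2}\big).
$$

Summing over dyadic intervals proves (4) with $\varepsilon=(p-1)/2$. ∎

We can now finish the proof of Theorem III.1 by taking $u=0$. Part (a) follows from Proposition III.1(1), since the $\omega$-limit set of a bounded continuous curve is connected. Part (b) is Proposition III.1(2).

For (c), part (a) shows that every limit point of $y_i$ lies in

$$
\{y\in F_i(\bar x_i):(A\bar x)_i\in H_i(y)\}.
$$

If this set contains two points, then $f_i$ is discontinuous at $\bar x_i$, and $h_i\equiv(A\bar x)_i$ between the two points. ∎

## IV. Analysis of Directed Networks

We now allow arbitrary nonnegative weights.

**Theorem IV.1.**

**(a)** Let Kolmogorov's condition (3) and Assumption 1 hold. If the equilibria are isolated, every solution of (1) converges to an equilibrium. If all $f_i,h_i$ are piecewise affine, all conclusions of Theorem III.1 hold, whether or not the equilibria are isolated.

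**(b)** Suppose that (3) fails, and let $\gamma_1,\gamma_2>0$. There is a bounded, Lipschitz, nondecreasing, piecewise affine function $f\ge0$ such that the network of identical compartments

$$
\dot x_i=-\gamma_1x_i+y_i+\sum_ja_{ij}(x_j-x_i),\qquad\dot y_i=\gamma_2\big(f(x_i)-y_i\big)\tag{13}
$$

has a nonconstant periodic solution.

Consequently, (3) is necessary and sufficient for every solution to converge for every choice of continuous piecewise affine compartments satisfying Assumption 1.

### A. Proof of sufficiency

Order the strongly connected components so that each is driven only by earlier ones. We argue by induction along this order.

Let $\mathcal C$ be a component, and suppose that $x_j\to\bar x_j$ in all earlier components. For $i\in\mathcal C$, put

$$
b_i=\sum_{j\notin\mathcal C}a_{ij}\bar x_j,\qquad u_i(t)=\sum_{j\notin\mathcal C}a_{ij}\big(x_j(t)-\bar x_j\big),
$$

where only earlier components contribute. The compartments in $\mathcal C$ obey (5), with $\alpha_i+\sum_{j\notin\mathcal C}a_{ij}$ in place of $\alpha_i$ and $h_i+b_i$ in place of $h_i$. This subnetwork satisfies Assumption 1 and detailed balance.

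In the piecewise affine case, the induction hypothesis is that the earlier components satisfy (4) for every $\varepsilon$. Then $u$ decays faster than every power of $t$. Proposition III.1 gives (4) on $\mathcal C$ for every $\varepsilon$, and shows that all limit points satisfy the equilibrium conditions on $\mathcal C$. This proves parts (a) and (b) of Theorem III.1 for the whole network. Part (c) follows as before.

Suppose now that the equilibria are isolated, and hence finite in number by Proposition II.1. The induction hypothesis is that the earlier components converge to an equilibrium of the subnetwork they form.

Any component with a constant nonnegative input has an equilibrium, by Proposition II.1 and Theorem III.1(a). So every equilibrium of $\mathcal C$ with input $b$ extends, component by component, to an equilibrium of the whole network. It follows that $\mathcal C$ has finitely many equilibria with input $b$. By Proposition III.1(1) and the connectedness of the $\omega$-limit set, the state of $\mathcal C$ converges to one of them. ∎

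### B. Proof of necessity

Here $A=\gamma_1I+L$. If $f$ has slopes $d_i$ at the coordinates of an equilibrium, the linearization of (13) has characteristic polynomial

$$
\det\big((s+\gamma_2)(sI+A)-\gamma_2\operatorname{diag}(d_i)\big).\tag{14}
$$

The first lemma below chooses the slopes. The second provides an equilibrium at which a single monotone function can take these slopes.

The first proof uses the path product inequality for inverse M-matrices [16]. It also uses the familiar method of forcing an imaginary eigenvalue by changing the inertia while the determinant stays nonzero; see, for example, [17].

**Lemma IV.1.** If (3) fails, there are $d_i\ge0$ for which (14) has a nonzero purely imaginary root.

*Proof.* Let $\mathcal C$ be a strongly connected component that violates detailed balance, and let $B$ be the principal submatrix of $A$ on $\mathcal C$. Since $A$ is block triangular, (14) factors over the components. So it suffices to work with $B$. By Appendix B, $M=B^{-1}$ has positive entries.

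*Step 1: an unbalanced triangle.* Suppose that $M_{ij}M_{jl}M_{li}=M_{ji}M_{lj}M_{il}$ for all $i,j,l$. Fix $l$ and set $\pi_i=M_{li}/M_{il}$. Then $\operatorname{diag}(\pi_i)M$ is symmetric, and hence so is $\operatorname{diag}(\pi_i)B$. This contradicts the choice of $\mathcal C$.

The identity therefore fails for some triple, whose indices must be distinct. After relabeling,

$$
p:=M_{12}M_{23}M_{31}\ne M_{21}M_{32}M_{13}=:q.
$$

*Step 2: a scaling with only one real eigenvalue.* Let $\{i,j,l\}=\{1,2,3\}$, and delete row and column $i$ from $B$. The inverse of the resulting matrix is nonnegative, and its $(j,l)$ entry is $M_{jl}-M_{ji}M_{il}/M_{ii}$. Hence

$$
M_{ji}M_{il}\le M_{ii}M_{jl},\qquad M_{li}M_{ij}\le M_{ii}M_{lj}.
$$

Equality in both would give $p=q$. Put $m_{ij}=\sqrt{M_{ij}M_{ji}}$ and $z_i=\sqrt{m_{ij}m_{il}/m_{jl}}$. Multiplying the two inequalities gives $M_{ii}>z_i^2$. Also $z_iz_j=m_{ij}$ for $i\ne j$.

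Let $M_0$ be the leading $3\times3$ block of $M$, and let

$$
D_0=\operatorname{diag}\big(1/(M_{ii}-z_i^2)\big)_{i=1,2,3}.
$$

The symmetric matrix $\widetilde M=D_0^{-1}+zz^{T}$ has the same principal minors of orders one and two as $M_0$, and

$$
\det M_0-\det\widetilde M=(\sqrt p-\sqrt q)^2>0 .
$$

The eigenvalues of $\widetilde MD_0=I+zz^TD_0$ are $1,1,1+\nu$, where $\nu=z^TD_0z>0$. Therefore

$$
\det(\mu I-M_0D_0)=(\mu-1)^2(\mu-1-\nu)-(\sqrt p-\sqrt q)^2\det D_0 .
$$

This cubic is negative for $\mu\le1+\nu$ and strictly increasing afterwards. It has exactly one real root $\mu_1$, which must be the Perron eigenvalue of $M_0D_0$.

*Step 3: counting unstable roots.* Extend $D_0$ by zeros to a diagonal matrix $D$ on $\mathcal C$. For $k>0$, put

$$
P_k(s)=\det\big((s+\gamma_2)(sI+B)-k\gamma_2D\big).
$$

Then $P_k(0)=\gamma_2^{|\mathcal C|}\det B\,\det(I-kM_0D_0)$, which vanishes only at $k_1=1/\mu_1$.

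The polynomial $P_k$ is the characteristic polynomial of

$$
\dot x=-Bx+y,\qquad\dot y=\gamma_2(kDx-y).
$$

The variables $y_i$ with $i>3$ contribute only the eigenvalue $-\gamma_2$. Deleting them leaves an irreducible Metzler matrix.

At $k=k_1$ this matrix has a positive null vector. Indeed, let $\chi$ be the Perron vector of $M_0D_0$, extended by zeros, and take $x=k_1MD\chi$ and $y=k_1Dx$. By Appendix B, zero is a simple root of $P_{k_1}$, and all other roots have negative real part. So, for $k$ slightly larger than $k_1$, at most one root of $P_k$ has positive real part.

On the other hand, as $k\to\infty$,

$$
k^{-|\mathcal C|}P_k(\sqrt k\,s)\to\prod_{i\in\mathcal C}(s^2-\gamma_2D_{ii}).
$$

So at least three roots have positive real part for large $k$. By continuity, $P_k$ has a root on the imaginary axis for some $k>k_1$. This root is nonzero because $P_k(0)\ne0$. Take $d_i=kD_{ii}$ on $\mathcal C$ and $d_i=0$ elsewhere. ∎

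**Lemma IV.2.** There are vectors $\bar x$ and $\bar y=A\bar x$ with positive entries such that $(\bar x_i-\bar x_j)(\bar y_i-\bar y_j)>0$ for all $i\ne j$.

*Proof.* The $j$th column $z$ of $A^{-1}$ is nonnegative and nonzero. For $i\neq j$ it satisfies

$$
\Big(\gamma_1+\sum_la_{il}\Big)z_i=\sum_la_{il}z_l .
$$

So $z$ attains its maximum only at the index $j$.

We construct by induction a vector $y$ supported on $k$ indices $i_1,\dots,i_k$, such that $x=A^{-1}y$ satisfies

$$
y_{i_1}>\dots>y_{i_k}>0,\qquad x_{i_1}>\dots>x_{i_k}>x_j\quad\text{for every other index }j.
$$

Start with $k=0$ and $y=0$. At each step, let $i_{k+1}$ maximize $x_j$ among the unused indices, and give $y_{i_{k+1}}$ a small positive value. The earlier strict inequalities persist. By the first paragraph, $x_{i_{k+1}}$ becomes strictly larger than the remaining entries. At $k=N$ we obtain $\bar x$ and $\bar y$. ∎

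Take $d_i$, $\bar x$ and $\bar y$ from the two lemmas. On small disjoint intervals around the points $\bar x_i$, set

$$
f(x)=\bar y_i+d_i(x-\bar x_i).
$$

Interpolate linearly between these intervals, and extend by constants on the left and on the right. If the intervals are small enough, Lemma IV.2 shows that $f$ is nondecreasing and positive.

The point $(\bar x,\bar y)$ is an equilibrium of (13), and the vector field is affine near it. By Lemma IV.1, its linear part has a nonzero imaginary eigenvalue. The corresponding oscillations of small amplitude are periodic solutions of (13). This proves Theorem IV.1(b). ∎

## V. Examples

All the examples can be checked by hand. We take $\alpha_i=\beta_i=1$ throughout. Let $g_\delta$ be the ramp that rises linearly from $0$ to $1$ on $[\frac{1-\delta}2,\frac{1+\delta}2]$ and is constant elsewhere.

*1) A continuum of equilibria.* The main example of [1] has $N=5$, $f_i=g_{0.1}$ and $h_i(y)=y$. With all-to-all weights $a_{ij}=1.8$, the matrix $A$ acts as multiplication by $10$ on vectors whose entries sum to zero. Hence

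$$
x_i=\tfrac12+z_i,\qquad y_i=\tfrac12+10z_i
$$

is an equilibrium whenever $\sum_iz_i=0$ and $|z_i|\le0.05$. These equilibria form a four-dimensional polytope, so the theorem of [1] does not give convergence to a point. Theorem III.1 does.

*2) A directed ring.* Let $N=3$ and $a_{12}=a_{23}=a_{31}=1$, with all other weights zero. Take $h_i(y)=y$ and $f_i=g_\delta$ with $\delta=49/130$. Each compartment is bistable in isolation. For $\omega=\sqrt3/7$,

$$
(1+\mathrm i\omega)\big(\mathrm i\omega+2-e^{2\pi\mathrm i/3}\big)=130/49=1/\delta .
$$

So, for small $\varepsilon$, there is a periodic solution with $x_j(t)=\frac12+\varepsilon\cos(\omega t+2\pi j/3)$.

*3) Non-resonance cannot be dropped.* Let $N=2$ and $a_{12}=a_{21}=1$. Let $f_1\equiv1$, let $h_1$ be the unit step at $1$, and let $f_2=h_2\equiv0$. Set $y\equiv(1,0)$ and $w(t)=(\frac{1+\sin t}2,0)$. The periodic solution of $\dot x=-Ax+w$ then gives a solution of (2). Its component $x_2$ is not constant. Thus its $\omega$-limit set contains points with $(Ax)_2\ne0$, which are not equilibria.

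*4) The second species cannot be allowed to diffuse.* Let $L$ be the Laplacian of the undirected path on three nodes with unit weights. For any $\varepsilon>0$, consider

$$
\dot x=-(I+L)x+h(y),\qquad\dot y=-(I+\varepsilon L)y+f(x),
$$

where $f$ and $h$ act componentwise. The vector $z=(1,0,-1)$ satisfies $Lz=z$. Fix $c>2+\varepsilon$, and choose bounded, positive, continuous, nondecreasing, piecewise affine functions with

$$
h(c+z_i)=c+2z_i,\qquad f(c+z_i)=c+(1+\varepsilon)z_i .
$$

Then $x_i=y_i=c+z_i$ is an equilibrium. Give $h$ the slopes $1,0,0$ and $f$ the slopes $0,0,d$ at these three points. The characteristic equation is

$$
(s+1)^2(s+2)(s+4)(s+1+\varepsilon)(s+1+3\varepsilon)=d\varepsilon^2 .
$$

For $s=\mathrm i\omega$, the argument of the left side increases from $0$ to $3\pi$. It equals $2\pi$ at some $\omega>0$, and a suitable $d>0$ makes $\mathrm i\omega$ a root. So, for every positive diffusion rate of the second species, some regulatory functions produce periodic solutions.

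## VI. Conclusion

Under Assumption 1 and detailed balance, every solution approaches the set of equilibria, with no further regularity requirement on the regulatory functions. If these functions are tame, the diffusing species always converges, and so does the whole state when they are continuous. For continuous piecewise affine compartments, Kolmogorov's condition characterizes the weighted directed graphs that guarantee convergence.

Two questions are left open. The first is whether solutions converge to a point when the regulatory functions are not tame and the equilibria are not isolated. The second is whether the piecewise affine hypothesis in Theorem IV.1(a) can be weakened to tameness. In that case one component may drive the next with an input whose decay is not integrable, which Proposition III.1(2) does not cover.

## Appendix

### A. Definable functions

"Definable" refers to the structure $\mathbb R_{\mathrm{an}^*}$ of van den Dries and Speissegger [18], which is generated over the real field by convergent generalized power series. Definable sets include the semialgebraic sets and are closed under Boolean operations, products and projections. So compositions, derivatives, and suprema or infima over definable families are definable. By compactness, a tame function is definable on each compact interval.

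We use two results from [18, Theorems A and B]. First, $\mathbb R_{\mathrm{an}^*}$ is o-minimal. Second, every definable function on $(0,\varepsilon)$ has, for small $s>0$, the form $s^rG(s)$, where $r\in\mathbb R$ and $G$ is a series as in Definition II.1. This has two consequences:

- A definable function that tends to zero at $0^+$ is $O(s^r)$ for some $r>0$.
- A bounded definable function on a compact interval has a definable primitive, obtained by integrating the one-sided expansions term by term.

The nonsmooth Kurdyka–Łojasiewicz inequality [19, Theorem 11 of the arXiv version] gives the following. Let $\varphi:\mathbb R^N\to\mathbb R$ be locally Lipschitz and definable, and let $U$ be a bounded definable set. There are $\delta>0$ and a continuous, strictly increasing, definable function $\psi$ on $[0,\delta)$, of class $C^1$ on $(0,\delta)$ and with $\psi(0)=0$, such that

$$
\psi'(|\varphi(x)|)\,|x^*|\ge1
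$$

whenever $x\in U$, $0<|\varphi(x)|<\delta$ and $x^*$ is a Clarke subgradient of $\varphi$ at $x$.

Since $\psi'$ is definable and integrable near zero, the expansion above gives $\psi'(s)=O(s^{-\sigma})$ for some $\sigma\in[\frac12,1)$. After decreasing $\delta$, we obtain

$$
|\varphi(x)|^\sigma\le C|x^*|\qquad\text{for }x\in U\text{ with }|\varphi(x)|\le\delta.\tag{15}
$$

### B. Polyhedra and matrices

*Hoffman's bound* [20]. Let $P$ be a convex polyhedron and let $Q$ be a linear map such that $P_0=P\cap\ker Q$ is nonempty. Then $\operatorname{dist}(z,P_0)\le C|Qz|$ for all $z\in P$.

*M-matrices* [21]. A strictly row diagonally dominant matrix with positive diagonal and nonpositive off-diagonal entries has a nonnegative inverse. The inverse is positive if the matrix is irreducible.

*Metzler matrices* [21]. Suppose that an irreducible matrix with nonnegative off-diagonal entries has a positive eigenvector. Then the corresponding eigenvalue is algebraically simple, and every other eigenvalue has smaller real part.
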